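\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\capped}{\mathcal{P}^{m}_{\nu}}
\newcommand{\simplex}{\mathcal{P}^{n}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Boosting as Frank-Wolfe, without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mitsuboshi, Hatano, and Takimoto gave a scheme for soft margin boosting
that takes the better of a Frank-Wolfe update and an arbitrary secondary
update. It reaches accuracy $\epsilon$ within
$O(\frac{1}{\epsilon^2}\ln\frac{m}{\nu})$ iterations, for $m$ examples
and capping parameter $\nu$. Their proof relies on the strong convexity of
the relative entropy and on the theory of Fenchel conjugates, and it has
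a separate induction for each of two step sizes.

We prove the same theorem, with the same constant, using only calculus in
one variable. We differentiate the entropy twice along the segment between
two distributions and expand one square. This bounds the progress of an
iteration directly, with no strong convexity, conjugate, or gradient
formula. One telescoping sum then covers both step sizes.
\end{abstract}

\section{Introduction}
Large margins on the training examples lead to good generalization bounds
for voting classifiers~\citep{sfbl98}, and several boosting algorithms
therefore maximize the soft margin explicitly.
LPBoost~\citep{dbs02} is fast on typical data, but some samples of size $m$
force it to run for $\Omega(m)$ iterations~\citep{wgr07}.
ERLPBoost~\citep{wgv08} and its corrective version
C-ERLPBoost~\citep{ss10} add an entropy term and need only
$O(\ln(m/\nu)/\epsilon^2)$ iterations.
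\citet{mht22} showed that this bound survives if an arbitrary secondary
algorithm, such as LPBoost, may replace the Frank-Wolfe (FW) update
whenever it does better. This is their main theorem (Theorem~3 there).
Our aim is to prove it with as few tools as possible.

The difficulty lies in bounding the progress of one iteration, since the
worst distribution over the examples moves when the classifier does.
The existing FW analyses handle this with three facts.
\begin{enumerate}
\item[(a)] The relative entropy is strongly convex w.r.t.\ the
$\ell_1$-norm (Pinsker's inequality).
\item[(b)] The conjugate of a strongly convex function is differentiable,
and its gradient is the maximizer in the definition of the conjugate.
\item[(c)] This conjugate is smooth w.r.t.\ the dual norm.
\end{enumerate}

Our contribution is a proof that needs none of them.
We never estimate how far the distribution moves. The effect of the
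movement on the objective is a single inner product, and we cancel it
against the cross term of a square (Lemma~\ref{lem:step}).
This computation is about as long as the usual proof of (a) alone.
The remainder is a known telescoping argument, which we start at the zero
vector so that there is no base case to check.
Table~\ref{tab:comparison} compares the proofs.

\begin{table}[h]
\centering
\small
\caption{Ingredients of three proofs of the gap bound $8\eta/(T+2)$.
The middle column is the shortest route we know of through earlier
results; see Section~\ref{sec:related}.}
\label{tab:comparison}
\smallskip
\begin{tabular}{lccc}
\toprule
 & \citet{mht22} & Known results combined & This paper \\
\midrule
One iteration & (a), (b), (c) & (a), (b), (c) & one square \\
All iterations & two recursions, two inductions & one sum & one sum \\
Stopping rule & extreme points, conjugates & termwise bound & termwise bound \\
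\bottomrule
\end{tabular}
\end{table}

\section{Basic definitions}
We work in the setting of \citet{mht22}.
The examples are $(\bm{x}_i,y_i)_{i=1}^m$ with $y_i\in\{\pm1\}$, and the
hypotheses $h_1,\dots,h_n$ take values in $[-1,1]$.
Put $A=(y_ih_j(\bm{x}_i))_{i,j}$.
Let $\simplex$ be the probability simplex, with vertices
$\bm{e}_1,\dots,\bm{e}_n$. A weight $\bm{w}\in\simplex$ has the
\emph{margin vector} $A\bm{w}\in[-1,1]^m$.\footnote{Only margin vectors
enter the analysis, so it also applies to an infinite hypothesis class
with finitely supported weights.}
For $\nu\in[1,m]$, let
$\capped=\{\bm{d}\in[0,1/\nu]^m\mid\sum_i d_i=1\}$.
The soft margin optimization problem is
\begin{equation}
\label{eq:problem}
\max_{\bm{w}\in\simplex}\ \min_{\bm{d}\in\capped}\ \bm{d}^\top A\bm{w}.
\end{equation}

Fix $\epsilon>0$, assume $\nu<m$, and set
$\eta=\frac{2}{\epsilon}\ln\frac{m}{\nu}$.\footnote{If $\nu=m$, then
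$\capped$ contains only the uniform distribution, and the first hypothesis
already satisfies~\eqref{eq:goal}.}
Let $\Delta(\bm{d})=\sum_i d_i\ln(md_i)$, with $0\ln0=0$.
Summing $d_i-\frac1m\le d_i\ln(md_i)\le d_i\ln\frac m\nu$ over $i$ gives
\begin{equation}
\label{eq:range}
0\le\tfrac1\eta\Delta(\bm{d})\le\tfrac\epsilon2
\qquad\text{for all }\bm{d}\in\capped.
\end{equation}
The \emph{regularized margin} of a vector $\bm{u}\in\mathbb{R}^m$ is
\[
\Phi(\bm{u})=\min_{\bm{d}\in\capped}F(\bm{d},\bm{u}),
\qquad\text{where}\quad
F(\bm{d},\bm{u})=\bm{d}^\top\bm{u}+\tfrac1\eta\Delta(\bm{d}).
\]
The minimum is attained because $\capped$ is compact.
\citet{mht22} write $-\tilde f^\star(-\bm{u})$ for $\Phi(\bm{u})$.

\subsection{Boosting}
In iteration $t\ge0$, the booster sends some $\bm{d}_t\in\capped$ to a weak
learner and receives a hypothesis $h_{j_{t+1}}$. Its \emph{edge}
$\gamma_t=\bm{d}_t^\top A\bm{e}_{j_{t+1}}$ is at least $g$, a number that
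the booster does not know. A weight $\bm{w}$ is \emph{$\epsilon$-accurate} if
\begin{equation}
\label{eq:goal}
\min_{\bm{d}\in\capped}\bm{d}^\top A\bm{w}\ge g-\epsilon.
\end{equation}
A weak learner that maximizes the edge has
$\gamma_t\ge\bm{d}_t^\top A\bm{w}$ for every $\bm{w}\in\simplex$.
For such a learner we may take $g$ to be the optimal value
of~\eqref{eq:problem}.

\subsection{The Frank-Wolfe updates}
An FW update~\citep{fw56,jaggi13} moves the current weight $\bm{w}_t$ to
$\bm{w}_t+\lambda_t(\bm{e}_{j_{t+1}}-\bm{w}_t)$. Write
\[
\bm{u}_t=A\bm{w}_t,\qquad
\bm{v}_t=A\bm{e}_{j_{t+1}}-\bm{u}_t,\qquad
Q_t(\lambda)=\lambda\,\bm{d}_t^\top\bm{v}_t
-\tfrac\eta2\lambda^2\|\bm{v}_t\|_\infty^2 .
\]
The \emph{classic step} is $\lambda_t=2/(t+2)$.
The \emph{short-step} is
$\bm{d}_t^\top\bm{v}_t/(\eta\|\bm{v}_t\|_\infty^2)$ clipped to $[0,1]$,
that is, the maximizer of $Q_t$ on $[0,1]$ (any point of $[0,1]$ if
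$\bm{v}_t=\bm{0}$). Thus both rules satisfy
\begin{equation}
\label{eq:rule}
Q_t(\lambda_t)\ge Q_t\bigl(\tfrac{2}{t+2}\bigr).
\end{equation}

\section{Related work}
\label{sec:related}
The analysis through (a)--(c) was used for boosting by \citet{ss10}, whose
C-ERLPBoost takes short-steps. It is an instance of the smoothing
technique of \citet{nesterov05}.
\citet{mht22} identified C-ERLPBoost as an FW algorithm and added the
classic step and the secondary algorithm. The scheme, its stopping rule,
and the theorem that we prove are theirs. Their later analysis of an
ERLPBoost-type algorithm~\citep{mht23} again uses (a)--(c) and an induction.

On the FW side, it is known that a weighted sum can replace the
induction~\citep{nesterov18,do19}, and that the short-step inherits the
bound for the classic step through~\eqref{eq:rule}.
\citet[Section~2 and Remark~2.1]{mp25} give a concise account of both
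devices, and we borrow both. These analyses assume that the objective is
smooth, so applying them to boosting still calls for (a)--(c).
This combination is the middle column of Table~\ref{tab:comparison}.

The inequality in Lemma~\ref{lem:step} is the one that (a)--(c) deliver;
what we change is its proof. The second derivative of the entropy also
starts the standard proof of (a), which continues with the Cauchy-Schwarz
inequality~\citep{nesterov05}. We instead pair each term of this derivative
with the corresponding change in margin, in the spirit of local-norm
bounds in online learning~\citep{shalev12}.

\section{Main results}
We first bound the change of $\Phi$ in one step, and then add up this bound
along a run of the scheme.

\subsection{A direct bound on the regularized margin}
\begin{lemma}
\label{lem:step}
If $\bm{d}\in\capped$ attains $\Phi(\bm{u})$, then for every
$\bm{v}\in\mathbb{R}^m$,
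\[
\Phi(\bm{u}+\bm{v})\ge
\Phi(\bm{u})+\bm{d}^\top\bm{v}-\tfrac\eta2\|\bm{v}\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
Let $\bm{d}+\bm{q}$ attain $\Phi(\bm{u}+\bm{v})$. For $s\in[0,1]$, put
$\bm{p}=\bm{d}+s\bm{q}\in\capped$ and $\phi(s)=F(\bm{p},\bm{u})$.
We omit the coordinates with $d_i=q_i=0$; all others have $p_i>0$ for
$0<s<1$. For these $s$, expanding $(q_i+\eta p_iv_i)^2\ge0$ gives
\[
\phi''(s)=\sum_i\frac{q_i^2}{\eta p_i}
\ \ge\ \sum_i\bigl(-2q_iv_i-\eta p_iv_i^2\bigr)
\ \ge\ -2\bm{q}^\top\bm{v}-\eta\|\bm{v}\|_\infty^2 .
\]
The function $\phi$ is continuous, convex, and smallest at $s=0$, so
$\phi'\ge0$ on $(0,1)$. Integrating twice therefore yields
\[
\phi(1)\ge\phi(0)-\bm{q}^\top\bm{v}-\tfrac\eta2\|\bm{v}\|_\infty^2 .
\]
Adding $(\bm{d}+\bm{q})^\top\bm{v}$ to both sides gives the claim.
\end{proof}

\subsection{Convergence of the generic boosting scheme}
Algorithm~\ref{alg:scheme} restates the scheme in our notation.
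The secondary algorithm $\mathcal{B}$ may return any point of $\simplex$.

\begin{algorithm}[h]
\caption{The boosting scheme of \citet{mht22}}
\label{alg:scheme}
\begin{algorithmic}[1]
\STATE Query the weak learner on the uniform distribution $\bm{d}_0$,
receive $h_{j_1}$, and put $\bm{w}_1=\bm{e}_{j_1}$.
\FOR{$t=1,2,\dots$}
\STATE Let $\bm{d}_t\in\capped$ attain $\Phi(A\bm{w}_t)$.
\STATE Query the weak learner on $\bm{d}_t$ and receive $h_{j_{t+1}}$,
with edge $\gamma_t$.
\STATE Put $\epsilon_t=\min_{0\le\tau\le t}\gamma_\tau-\Phi(A\bm{w}_t)$.
If $\epsilon_t\le\epsilon/2$, stop and output $\bm{w}_t$.
\STATE Form the FW weight
$\bm{w}_t+\lambda_t(\bm{e}_{j_{t+1}}-\bm{w}_t)$, and obtain a second
weight from $\mathcal{B}$.
\STATE Among these two weights, let $\bm{w}_{t+1}$ maximize $\Phi(A\bm{w})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We check the stopping rule first.
\begin{lemma}
\label{lem:stop}
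If all edges are at least $g$ and $\epsilon_t\le\epsilon/2$, then
$\bm{w}_t$ is $\epsilon$-accurate.
\end{lemma}
\begin{proof}
By~\eqref{eq:range}, every $\bm{d}\in\capped$ satisfies
$\bm{d}^\top\bm{u}_t\ge\Phi(\bm{u}_t)-\frac\epsilon2
\ge g-\epsilon_t-\frac\epsilon2\ge g-\epsilon$.
\end{proof}

\begin{theorem}[Theorem~3 of \citealp{mht22}]
\label{thm:main}
Suppose that all edges are at least $g$. Run Algorithm~\ref{alg:scheme}
with the classic step or the short-step, and with any secondary algorithm.
Then $\epsilon_T\le8\eta/(T+2)$ in every iteration $T\ge1$ that is reached.
Consequently, the algorithm outputs an $\epsilon$-accurate weight after at most
\[
\max\Bigl\{1,\ \Bigl\lceil\frac{32}{\epsilon^2}\ln\frac m\nu\Bigr\rceil-2\Bigr\}
\]
iterations.
\end{theorem}
\begin{proof}
Put $\bm{w}_0=\bm{0}$ and $\lambda_0=1$. Since $\bm{d}_0$ attains
$\Phi(\bm{0})=0$, the initialization is just a classic step with $t=0$.
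Fix $T$ and let $r_t=\min_{0\le\tau\le T}\gamma_\tau-\Phi(\bm{u}_t)$, so
that $r_T=\epsilon_T$. For $0\le t<T$ we have $\|\bm{v}_t\|_\infty\le2$
and, because $\Delta(\bm{d}_t)\ge0$,
\[
\bm{d}_t^\top\bm{v}_t=\gamma_t-\bm{d}_t^\top\bm{u}_t
\ge\gamma_t-\Phi(\bm{u}_t)\ge r_t .
\]
Using in turn the choice of $\bm{w}_{t+1}$, Lemma~\ref{lem:step},
inequality~\eqref{eq:rule}, and these two bounds, we get
\begin{equation}
\label{eq:chain}
r_t-r_{t+1}
\ \ge\ \Phi(\bm{u}_t+\lambda_t\bm{v}_t)-\Phi(\bm{u}_t)
\ \ge\ Q_t(\lambda_t)
\ \ge\ Q_t\bigl(\tfrac2{t+2}\bigr)
\ \ge\ \frac{2r_t}{t+2}-\frac{8\eta}{(t+2)^2}.
\end{equation}
Multiplying by $(t+1)(t+2)$ and rearranging,
\begin{equation}
\label{eq:telescope}
(t+1)(t+2)\,r_{t+1}-t(t+1)\,r_t
\ \le\ 8\eta\,\frac{t+1}{t+2}\ \le\ 8\eta\,\frac{T+1}{T+2}.
\end{equation}
Over $t=0,\dots,T-1$, the left-hand sides add up to $T(T+1)\epsilon_T$.
Hence $\epsilon_T\le8\eta/(T+2)$. This is at most $\epsilon/2$ once
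$T+2\ge16\eta/\epsilon=\frac{32}{\epsilon^2}\ln\frac m\nu$, and
Lemma~\ref{lem:stop} completes the proof.
\end{proof}

The constants are those of the original proof. The argument holds for all
$\eta>0$, whereas the base case of the original short-step induction uses
$\eta\ge3/4$.

\paragraph{Other update rules.}
Line search gains at least as much as the classic step, so it obeys the
same bound. So does ERLPBoost, which is the case where $\mathcal{B}$
maximizes $\Phi(A\bm{w})$ over the weights on the hypotheses received so far.

\citet[Corollary~1]{mht22} also state a rate for the pairwise rule of
\citet{lj15}. It follows from the same sum, by the counting of good steps
used in the latter paper. The rule picks a vertex $\bm{e}^{\rm Away}$ of
least edge w.r.t.\ $\bm{d}_t$ in the support of $\bm{w}_t$. It then moves
weight from this vertex to $\bm{e}_{j_{t+1}}$, choosing the amount that
maximizes $\Phi$. The step is \emph{good} if this amount is less than the
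whole weight of $\bm{e}^{\rm Away}$.

\begin{corollary}
If Algorithm~\ref{alg:scheme} uses the pairwise rule and $k$ of the steps
$1,\dots,T-1$ are good, then $\epsilon_T\le8\eta/(k+3)$.
\end{corollary}
\begin{proof}
No step $t\ge1$ increases $r_t$, since moving no weight is allowed.
The direction $\bm{v}=A(\bm{e}_{j_{t+1}}-\bm{e}^{\rm Away})$ has
$\|\bm{v}\|_\infty\le2$ and
$\bm{d}_t^\top\bm{v}\ge\bm{d}_t^\top\bm{v}_t\ge r_t$.
As a minimum of affine functions, $\Phi$ is concave, so a good step
maximizes $\Phi(\bm{u}_t+\lambda\bm{v})$ over all $\lambda\ge0$.
If $t$ is the $i$-th good step, Lemma~\ref{lem:step} applied to
$\frac{2}{i+2}\bm{v}$ thus gives
$r_t-r_{t+1}\ge\frac{2r_t}{i+2}-\frac{8\eta}{(i+2)^2}$.
By~\eqref{eq:chain}, the initialization satisfies this with $i=0$.
Summing over $i=0,\dots,k$ as in~\eqref{eq:telescope}, with $k+1$ in place
of $T$, gives the claim.
\end{proof}

\section{Conclusion}
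The iteration bound for the scheme of Mitsuboshi, Hatano, and Takimoto
follows from one square and one telescoping sum. The proof keeps the outline
of an FW analysis, but it quotes no result on conjugates or divergences, and
it never differentiates the regularized margin. Fenchel duality explains
where the scheme comes from and is not needed to show that it converges.

\end{document}
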